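# Market Discovery from Small Random Offer Sets: Near-Optimal Approximate Recovery of Smoothed Customer Types by Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-based choice model is not identifiable, so the customer types returned by its maximum likelihood estimator (MLE) need not resemble any real customer. We give conditions under which they do, and determine how much data this takes. The market has $n$ products and $K$ underlying rankings, each generated by arbitrary bounded mean utilities plus independent noise with a fixed continuous, positive density. Shares and no-purchase cutoffs are arbitrary. Offer sets are random with bounded mean size, and constant fractions of them are uniform sets of size $1$ and of a fixed size $k\ge3$. For odd $k$, each type must reject a fixed fraction of the products. We prove that for $K\le c\,n^{k-1}/\log n$, the unpenalized MLE over all preference lists recovers the distribution of types to any fixed accuracy, in a Kendall-type transport distance, from $O(nK\log^3n)$ offer sets and $O(nK^2\log n)$ transactions. For offer sets of at most $k$ products, all three bounds are optimal up to logarithmic factors, even against adaptive experiments. The results are asymptotic in $n$ and concern data requirements, not running time.

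**Keywords:** demand estimation; random utility models; identification; sample complexity; smoothed analysis

## 1. Introduction

A seller estimates a choice model to forecast sales, but also to learn who its customers are. The rank-based model appears to serve both purposes. It describes a market as a distribution over preference lists, and each list can be read as a segment. Van Ryzin and Vulcano (2015) made its estimation practical with their *market discovery* algorithm, which maximizes the likelihood of sales transactions by generating one list at a time.

Whether the generated lists describe the market is less clear. As those authors note, the model has more parameters than there are choice probabilities, and different distributions can explain the same data. Their statistical guarantee therefore concerns the choice probabilities of offer sets that recur infinitely often. It does not cover the types. A natural response is to impose sparsity, but the likelihood program has no such constraint.

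In this paper, we show that no such constraint is needed once preferences have an idiosyncratic component. We consider markets built from $K$ rankings of $n$ products. The mean utilities behind these rankings are bounded but otherwise arbitrary, and each utility is perturbed once by independent noise. The seller observes one choice per customer from small random offer sets. Under the assumptions of §3, and up to logarithmic factors, recovering the types and their shares to a small fixed error requires

$$
nK\ \text{ distinct offer sets}\qquad\text{and}\qquad nK^2\ \text{ transactions},
$$

and the MLE succeeds with that much data. It uses no knowledge of $K$, the mean utilities, or the noise. With offer sets of a fixed size $k\ge3$, together with singletons, it can recover almost $n^{k-1}$ types. This is the most that any method can guarantee.

The conclusion holds for every approximate maximizer of the likelihood, so it does not matter which optimum column generation reaches. It also tolerates a small amount of dispersion around the types and a small share of arbitrary customers.

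The main difficulty is that the competing market is unrestricted. It may use exponentially many lists, each splicing or blending several true rankings. We construct a linear function of choice probabilities that is nearly maximal on all the true types and on no list far from them. Its analysis rests on a structural fact: around a typical product and at a typical resolution, a list can follow at most one of several independently perturbed rankings.

The rest of the paper proceeds as follows. Related work is reviewed in §2, and §3 describes the model. The recovery theorems are in §4 and the matching lower bounds in §5. Censored demand is treated in §6, and §7 concludes. Proofs are in the appendix.

## 2. Literature Review

The failure of identification for distributions over rankings is classical (Fishburn 1998, Sher et al. 2011). Turansick (2022) characterizes uniqueness when exact choice probabilities are known on all offer sets. Chierichetti et al. (2024) show that, in the worst case, offer sets of size about $\sqrt n$ are needed to determine all choice probabilities approximately. Work following van Ryzin and Vulcano (2015) has concentrated on computing the estimator (van Ryzin and Vulcano 2017, Jagabathula and Rusmevichientong 2019, Costa et al. 2026).

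Our question is closest to that of Jagabathula and Shah (2011) and Farias et al. (2013), who recover the *sparsest* distribution consistent with exact marginals. For uniformly random rankings with generic shares, Farias et al. recover $o(\log n)$ types from pairwise comparisons, and $o(\sqrt n)$ when first-choice shares are added. Jagabathula and Shah recover polynomially many types from marginals of the positions of products, which small offer sets do not reveal. They also show that, for such marginals, nonnegativity alone fails to give exact recovery of even two random rankings. Chierichetti et al. (2018) study reconstruction from chosen queries. We ask for approximate recovery. In return, we allow sampling noise, strongly correlated rankings and arbitrary shares, and we place no restriction on the fitted market.

A second stream concerns parametric mixtures. Zhang et al. (2022) prove generic identifiability of two-component ranking models. Oh and Shah (2014) and Mao and Wu (2022) learn mixtures from several comparisons per individual. Polyanskiy and Wu (2020) and Han et al. (2026) show that the unpenalized MLE selects few components in Gaussian mixtures. We know of no earlier result that determines the data needed to recover a growing number of preference lists from single transactions.

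Several ideas in our proofs come from elsewhere. Recovery from nonnegativity and the use of dual certificates are standard in sparse recovery (Donoho and Tanner 2005, Candès and Fernandez-Granda 2014). The perturbation model follows the smoothed analysis of tensor decompositions (Bhaskara et al. 2014, Anari et al. 2018), which gives efficient algorithms for about $n^{\lfloor(k-1)/2\rfloor}$ components from moments of order $k$. Our structural lemma is in the spirit of the dictatorship theorem of Friedgut et al. (2002), and its proof compares distribution functions in the manner of Burkholder and Gundy (1970). The passage from likelihood to choice probabilities uses Maurey's sampling argument, as in Li and Barron (1999).

## 3. Problem Description

### 3.1. Model Basics

The products are $[n]=\{1,\dots,n\}$. A *type* is an ordered list $\tau$ of distinct products, possibly empty. Offered a nonempty set $S\subseteq[n]$, it buys the first listed product in $S$, and it takes the no-purchase option $0$ if there is none. Let $\ell(\tau)$ be its length divided by $n$. For $n\ge3$ there are at most $n^n$ types. A *market* $x$ is a distribution over types, with choice probabilities $P_x(j\mid S)$.

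Let $d(\tau,\tau')$ be the probability that $\tau$ and $\tau'$ choose differently from $\{a,a'\}$, where $a,a'$ are independent uniform products. For complete rankings this is a normalized Kendall distance. For markets, let

$$
W(x,x')=\min\ \mathbb E\,d(\tau,\tau'),
$$

where the minimum is over couplings of $\tau\sim x$ and $\tau'\sim x'$. Thus $W(x,x')\le\varepsilon$ means that the two populations can be matched customer by customer, with average disagreement at most $\varepsilon$. This controls both the lists and their shares.

**Illustrative Example.** Let $A,B,C,D$ be disjoint blocks of $n/5$ products, each in a fixed internal order. One market splits evenly between the lists $ABCD$ and $BADC$. Another splits evenly between $ABDC$ and $BACD$. They have the same choice probabilities on every offer set, yet their distance is $2/25$. Some assumption is therefore needed even for two types.

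**Smoothed markets.** Fix $V<\infty$ and a continuous, everywhere positive density $f$, such as the Gumbel or normal density. Let

$$
U_{ij}=v_{ij}+\xi_{ij},\qquad i\in[K],\ j\in[n],
$$

where $|v_{ij}|\le V$ are arbitrary constants and the $\xi_{ij}$ are independent with density $f$. Let $\pi_i$ rank the products by decreasing $U_{ij}$, and let $\Pi$ be the set of all prefixes of $\pi_1,\dots,\pi_K$, including the empty list.

Fix an integer $k\ge3$ and a number $\bar\ell\in(0,1]$, with $\bar\ell<1$ if $k$ is odd. Let $\mathcal X$ be the set of markets supported on $\{\sigma\in\Pi:\ell(\sigma)\le\bar\ell\}$. Shares are unrestricted, and customers with the same ranking may cut it off at different places. The restriction for odd $k$ is used to distinguish a ranking from its reverse.

### 3.2. Formulation of the Estimation Problem

Fix $\kappa>0$. Let $\mathcal D$ be a distribution over offer sets with mean size at most $1/\kappa$, under which each set of size $s\in\{1,k\}$ has probability at least $\kappa/\binom ns$. For example, one may draw a size uniformly from $\{1,\dots,k\}$ and then a uniform set of that size.

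The seller uses a catalog of $M$ independent draws from $\mathcal D$, independent of the rankings and the market. Each of $T$ independent customers from market $x$ is shown a uniformly chosen entry $S_t$ of the catalog and chooses $j_t\in S_t\cup\{0\}$. The MLE maximizes

$$
\mathcal L(x')=\sum_{t=1}^T\log P_{x'}(j_t\mid S_t)
$$

over all markets $x'$. This is the program of van Ryzin and Vulcano (2015), with one extra column for the empty list.

At a current solution $\hat x$, their discovery subproblem has value

$$
z(\hat x)=\max_\tau\sum_{t=1}^T\frac{\mathbf 1\{\tau\text{ chooses }j_t\text{ from }S_t\}}{P_{\hat x}(j_t\mid S_t)}.
$$

Since $\log y\le y-1$, every market $x'$ satisfies

$$
\mathcal L(x')-\mathcal L(\hat x)\le z(\hat x)-T. \tag{1}
$$

In the statements below, constants and the meaning of "large $n$" depend only on $k,f,V,\bar\ell,\kappa$ and the stated accuracy.

## 4. Theoretical Properties of the MLE

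### 4.1. Stable Identification

Define the discrepancy between two markets by

$$
\Delta(x,x')=\sum_{s\in\{1,k\}}\binom ns^{-1}\sum_{|S|=s}\ \max_{j\in S}\big(P_x(j\mid S)-P_{x'}(j\mid S)\big)^2 .
$$

**Theorem 1.** *For each $\varepsilon>0$ there is $c>0$ such that, for large $n$ and $K\le c\,n^{k-1}/\log n$, the following holds with probability at least $1-\varepsilon$ over the rankings. For all markets $x$ and $x'$,*

$$
W(x,\mathcal X)\le c\quad\text{and}\quad\Delta(x,x')\le c/K\qquad\Longrightarrow\qquad W(x,x')\le\varepsilon .
$$

No assumption is made on $x'$, and $x$ may be chosen after the rankings are drawn. The theorem combines two propositions. The first excludes false discoveries.

**Proposition 1.** *For each $\eta>0$ there is $c>0$ such that, for large $n$ and $K\le c\,n^{k-1}/\log n$, with probability at least $1-\eta$, all markets with $W(x,\mathcal X)\le c$ and $\Delta(x,x')\le c/K$ satisfy $\mathbb E_{\tau\sim x'}\,d(\tau,\Pi)\le\eta$.*

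The second determines the shares and the cutoffs.

**Proposition 2.** *For each $\varepsilon>0$ there are $\eta,c>0$ such that, for large $n$ and $K\le c\,n^{k-1}/\log n$, the following holds with probability $1-o(1)$. If $d(\tau,\Pi)$ has mean at most $\eta$ under both $x$ and $x'$, and $\Delta(x,x')\le c/K$, then $W(x,x')\le\varepsilon$.*

Both proofs use *tests*. A test is a function $\Phi(\tau)=\sum_i\Phi_i(\tau)$ that is linear in the choices of $\tau$ from sets of size $k$, so markets with small discrepancy give it nearly the same mean. The term $\Phi_i$ rewards agreement with $\pi_i$, both over the whole product line and among products that are close in $\pi_i$.

Each $\Phi_i$ is centered in each of the $k$ utilities it involves. As a result, the rankings that are weakly related to $\tau$ contribute a total of order $\sqrt{K\log n/n^{k-1}}$, uniformly in $\tau$. This is where the bound on $K$ arises. Among the remaining rankings, essentially only one can reward $\tau$ at a given product. Hence $\Phi(\tau)$ is at most about $\ell(\tau)$, and near equality forces $\tau$ to follow one ranking from its beginning.

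### 4.2. Recovery from Transactions

**Theorem 2.** *For each $\varepsilon>0$ there are $c,C>0$ such that the following holds for large $n$. Suppose that*

$$
K\le \frac{c\,n^{k-1}}{\log n},\qquad M\ge C\,nK\log^3n,\qquad T\ge C\,nK^2\log n,
$$

*and that the true market satisfies $W(x,\mathcal X)\le c$. Then, with probability at least $1-\varepsilon$, every market $\hat x$ with $\mathcal L(\hat x)\ge\mathcal L(x)-cT/K$ satisfies $W(\hat x,x)\le\varepsilon$.*

The theorem applies to every MLE. By (1), it also applies to the market discovery algorithm, from any starting set of types, as soon as $z(\hat x)\le(1+c/K)T$.

## 5. Limits of Market Discovery

The lower bounds hold for every choice of mean utilities. Let $u_i$ be the level exceeded, in expectation, by a fraction $\bar\ell/2$ of $U_{i1},\dots,U_{in}$. Let $\sigma_i$ be the prefix of $\pi_i$ with utilities above $u_i$, and let $x^\circ$ give share $1/K$ to each $\sigma_i$. For $K\le n^k$, Hoeffding's inequality gives $x^\circ\in\mathcal X$ with probability $1-o(1)$.

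**Theorem 3.** *There are $\varepsilon_0,c>0$ such that the following holds for large $n$ and $K\le n^k$. Consider any procedure that knows the distribution of $x^\circ$, adaptively chooses offer sets of at most $k$ products, uses at most $M$ distinct sets and $T$ customers, and returns a market $\hat x$. If*

$$
M\le \frac{c\,nK}{\log n}\qquad\text{or}\qquad T\le \frac{c\,nK^2}{\log n},
$$

*then $\mathbb P\{W(\hat x,x^\circ)\le\varepsilon_0\}\le1/10$. In the first case this remains true if the procedure is told the exact choice probabilities of each set it uses.*

There are at most $n^k$ such offer sets. Recovery is therefore impossible, even with unlimited data, when $c^{-1}n^{k-1}\log n\le K\le n^k$. Each of the three conditions in Theorem 2 is thus necessary up to logarithmic factors. Suppressing those factors, the number of types whose recovery can be guaranteed is

$$
\min\big\{\,n^{k-1},\ M/n,\ \sqrt{T/n}\,\big\}.
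$$

## 6. Extension: Recovery Under Censored Demand

Suppose that a customer arrives in each of $T$ periods with unknown probability $\lambda$, and that a no-purchase cannot be distinguished from a no-arrival. Write $x_\lambda=\lambda x+(1-\lambda)\delta_\emptyset$, where $\delta_\emptyset$ is the point mass at the empty list.

The censored data are uncensored data from $x_\lambda$, and the censored log-likelihood of $(\hat x,\hat\lambda)$ is $\mathcal L(\hat x_{\hat\lambda})$. Also $W(x_\lambda,\mathcal X)\le W(x,\mathcal X)$. Theorem 2 therefore gives the following.

**Corollary 1.** *Under the conditions of Theorem 2, with probability at least $1-\varepsilon$, every maximizer $(\hat x,\hat\lambda)$ of the censored likelihood satisfies $W(\hat x_{\hat\lambda},x_\lambda)\le\varepsilon$.*

The types and their arrival rates are thus approximately recovered without market share information. The corollary does not separate $\lambda$ from the share of customers whose lists are empty or very short.

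## 7. Conclusions

For smoothed markets and small random offer sets, the types fitted by unpenalized maximum likelihood approximate the true ones. Up to logarithmic factors, the estimator needs no more offer sets or transactions than the best adaptive experiment with sets of at most $k$ products.

The results have several limits. Our constants are far too large to guide practice. The distance $W$ ignores changes to $o(n)$ positions of a list, so it does not control first choices from the full assortment. We do not treat $k=2$ or the likelihood ratio stopping rule of van Ryzin and Vulcano (2015). Finally, their discovery subproblem is NP-hard, and we do not know whether a polynomial-time method can attain the same bounds.

## Appendix. Proofs

Throughout, $K\le n^k$. The notation $o(1)$ refers to $n\to\infty$ with the auxiliary parameters fixed, uniformly in $K$, the means, and all lists and weights.

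### A. Notation and Orthogonality

**Quantile scale.** Let $F_i(u)=\frac1n\sum_j\mathbb P(U_{ij}\ge u)$ and $Z_{ij}=F_i(U_{ij})\in(0,1)$. The entries of the array $Z$ are independent, and $\pi_i$ orders products by increasing $Z_{ij}$. The density of $Z_{ij}$ at $F_i(u)$ is

$$
\frac{f(u-v_{ij})}{\frac1n\sum_af(u-v_{ia})},
$$

so these densities average to $1$ over $j$.

For $\beta\in(0,1/4)$, the set $F_i^{-1}[\beta,1-\beta]$ lies in a compact interval depending only on $\beta,f,V$. Hence there are $\Lambda=\Lambda(\beta)\ge1$ and a modulus of continuity $\omega$, depending only on these quantities, with the following properties. On $[\beta,1-\beta]$, every density is at most $\Lambda$ and has modulus $\omega$. Moreover, $\mathbb P(Z_{ij}<\beta)$ and $\mathbb P(Z_{ij}\ge1-\beta)$ are at least $1/\Lambda$.

For $t\in[0,1]$, let $A_{it}=\{j:Z_{ij}\ge t\}$, and let $\sigma_{it}$ be the prefix of $\pi_i$ listing the other products. These prefixes make up $\Pi$.

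**Cells.** Fix integers $b\ge3$ and $L\ge1$. A *cell of depth $r$*, for $0\le r\le L$, is an interval $[sb^{-r},(s+1)b^{-r})\subseteq[0,1)$ with $s$ an integer. Put $h=b^{-L}$, and call the multiples of $h$ *grid points*. Let $t(I)$ be the left endpoint of a cell $I$, and let $I^-,I^+$ be its left and right neighbors of the same depth.

A cell $I$ of depth $r\ge1$ is *admissible* if $I^-\cup I\cup I^+$ lies in $[\beta,1-\beta]$ and in a single cell of depth $r-1$. At each depth $r\ge1$, the inadmissible cells have total length at most $2\beta+6/b$.

**Regular arrays.** Write $\langle g,g'\rangle=\frac1n\sum_jg(j)g'(j)$ and $\mu(B)=|B|/n$, and identify sets with their indicators. For a union of cells $I$, put

$$
1_{iI}(j)=\mathbf 1\{Z_{ij}\in I\},\qquad p_{iI}=\mathbb E\,1_{iI},\qquad e_{iI}=1_{iI}-p_{iI}.
$$

Call $Z$ *regular* if its rows have no ties and, for all cells $I,I'$ of depth $L$,

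$$
|\langle e_{iI},p_{i'I'}\rangle|\le n^{-1/3}\ \ \text{for all }i,i',\qquad
|\langle e_{iI},e_{i'I'}\rangle|\le n^{-1/3}\ \ \text{for }i\ne i'. \tag{2}
$$

By Hoeffding's inequality, each condition fails with probability at most $2\exp(-n^{1/3}/2)$. For conditions of the second kind, this bound also holds given either of the two rows. So $Z$ is regular with probability $1-o(1)$.

For a regular array, unions of cells $I,I'$, and $i\ne i'$, summing (2) gives

$$
\langle1_{iI},1\rangle\approx|I|,\qquad
\langle1_{iI},1_{i'I'}\rangle\approx\langle p_{iI},p_{i'I'}\rangle,\qquad
\langle e_{iI},1_{i'I'}\rangle\approx0, \tag{3}
$$

with errors $O(n^{-1/3})$. In particular, $|\ell(\sigma_{it})-t|\le h+o(1)$.

**Local and global agreement.** For admissible $I$ and grid points $t\in[\beta,1-\beta]$, define

$$
\rho_{iI}(g)=\frac{\langle g,e_{iI^+}-e_{iI^-}\rangle}{|I|},\qquad
\gamma_{it}(g)=\frac{\langle g,e_{i,[t,1)}\rangle}{m_{it}},
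$$

where $m_{it}=\langle p_{i,[t,1)},1-p_{i,[t,1)}\rangle\in[1/(2\Lambda),1]$.

Assume $Z$ is regular. For any cell $I$, let $q_{iI}(B)=\langle B,1_{iI}\rangle/|I|$, which lies in $[0,1+o(1)]$. Continuity of the densities gives

$$
|\rho_{iI}(B)-q_{iI^+}(B)+q_{iI^-}(B)|\le\omega(2/b)\,\mu(B). \tag{4}
$$

We always take $b$ large enough that $\omega(2/b)\le1/2$. Then $|\rho_{iI}(B)|\le2$.

By (2), $\gamma_{it}(A_{it})=1+o(1)$ and $\gamma_{it}(B^c)=-\gamma_{it}(B)+o(1)$. The function $e_{i,[t,1)}$ lies in $[1/\Lambda,1]$ on $A_{it}$ and in $[-1,-1/\Lambda]$ elsewhere. Therefore

$$
1-2\Lambda\,\mu(B\triangle A_{it})-o(1)\ \le\ \gamma_{it}(B)\ \le\ 1-\mu(B\triangle A_{it})/\Lambda+o(1). \tag{5}
$$

Hence $|\gamma_{it}(B)|\le1+o(1)$. If also $t\in[\beta',1-\beta']$, then (5) holds with $\Lambda(\beta')$ in place of $\Lambda$.

Call $\mathcal I\subseteq[K]$ *small* if $1\le|\mathcal I|\le3n^{1/5}$.

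**Lemma 1.** *Let $Z$ be regular, $\mathcal I$ small, and $n$ large. For every $g\in\mathbb R^n$, every depth $r$, and all grid points $t_i\in[\beta,1-\beta]$,*

$$
\sum_{i\in\mathcal I}\ \sum_{I\text{ of depth }r}\frac{\langle g,e_{iI}\rangle^2}{|I|}\le2\langle g,g\rangle, \tag{6}
$$

$$
\sum_{i\in\mathcal I}\ \sum_{I\text{ admissible}}|I|\,\rho_{iI}(g)^2\le8\langle g,g\rangle, \tag{7}
$$

$$
\sum_{i\in\mathcal I}\gamma_{it_i}(g)^2\le8\Lambda^2\langle g,g\rangle. \tag{8}
$$

*The inner sum in (7) runs over all depths.*

*Proof.* Consider the Gram matrix of the $e_{iI}$, for $i\in\mathcal I$ and $I$ of depth $L$. Up to entrywise error $O(n^{-1/3})$, it is block diagonal with blocks $h\,\mathrm{Id}-(\langle p_{iI},p_{iI'}\rangle)_{I,I'}\preceq h\,\mathrm{Id}$. Its dimension is $O(n^{1/5})$, so its largest eigenvalue is at most $2h$.

Let $g_i$ be the function on $[0,1)$ equal to $\langle g,e_{iI}\rangle/h$ on each cell $I$ of depth $L$. The eigenvalue bound gives $\sum_i\int g_i^2\le2\langle g,g\rangle$. Since $\langle g,e_{iI}\rangle=\int_Ig_i$ for every union of cells, Cauchy–Schwarz gives (6) and (8).

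Let $g_{ir}$ be the difference between the averages of $g_i$ over cells of depths $r$ and $r-1$. For admissible $I$ of depth $r$, the two neighbors have the same parent, so $\rho_{iI}(g)$ is the difference between the values of $g_{ir}$ on $I^+$ and $I^-$. Depth $r$ thus contributes at most $4\sum_i\int g_{ir}^2$ to (7). The functions $g_{i1},\dots,g_{iL}$ are mutually orthogonal projections of $g_i$, which proves (7). ∎

### B. A List Follows One Ranking at a Time

For a list $\tau$, let

$$
B_j=B_j^\tau=\{a\ne j:\ \tau\text{ buys }j\text{ from }\{j,a\}\}.
$$

This set is empty if $j$ is unlisted. The sets of listed products are nested, and the product in position $s$ has $\mu(B_j)=1-s/n$.

Given a depth $r\in[L]$ and a product $j$, let $I$ be the cell of depth $r$ containing $Z_{ij}$. If $I$ is admissible, put

$$
R_i=\rho_{iI}(B_j),\qquad\Gamma_i=\gamma_{i,t(I)}(B_j).
$$

Otherwise put $R_i=\Gamma_i=0$. Let $\mathsf E$ denote the average over $r\in[L]$ and $j\in[n]$.

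**Lemma 2.** *Let $Z$ be regular, $\mathcal I$ small, and $L\ge(24\Lambda)^{3/2}$. There is an absolute constant $C$ such that, for every list,*

$$
\mathsf E\Big[\sum_{i\in\mathcal I}R_i^2-\max_{i\in\mathcal I}R_i^2\Big]\le C\sqrt\Lambda\,L^{-1/3}+o(1).
$$

*Proof.* Unlisted products contribute zero, so we may complete $\tau$ to a full ranking. Let $N_\alpha=|\{i\in\mathcal I:|R_i|>\alpha\}|$. The expression in brackets equals $\int_0^2 2\alpha(N_\alpha-1)^+\,d\alpha$. The range $\alpha<n^{-1/4}$ contributes at most $|\mathcal I|n^{-1/2}=o(1)$.

Fix $r$ and $\alpha\in[n^{-1/4},2]$, and put $\theta=L^{-2/3}\le1/(24\Lambda)$. Cut $\tau$ into consecutive blocks $J$ with $\theta\alpha\le\mu(J)\le3\theta\alpha$. For $i\in\mathcal I$ and admissible $I$ of depth $r$, let $q^*$ be the largest of $q_{iI^-}(J)$, $q_{iI}(J)$ and $q_{iI^+}(J)$. Call $(i,I)$ *heavy for $J$* if $q^*>\alpha/4$, and *light* otherwise.

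*Heavy pairs.* If $I'$ attains $q^*$ for a heavy pair, then

$$
\langle J,e_{iI'}\rangle/|I'|\ge q^*-\Lambda\mu(J)\ge q^*/2 .
$$

Each $I'$ serves at most three cells $I$, so (6) gives

$$
\sum_{(i,I)\text{ heavy for }J}|I|\,(q^*)^2\le24\mu(J). \tag{9}
$$

Let $H(j)$ count the pairs $(i,I)$ that are heavy for the block of $j$ and have $Z_{ij}\in I$. By (9),

$$
\frac1n\sum_jH(j)\le\sum_J\sum_{\text{heavy}}|I|\,q^*\le\frac{96}{\alpha}.
$$

Two pairs counted by $H(j)$ have different indices $i\ne i'$, and then (3) gives $\langle1_{iI},1_{i'I'}\rangle\le2\Lambda|I||I'|$. Using (9) again,

$$
\frac1n\sum_jH(j)(H(j)-1)\le2\Lambda\sum_J\Big(\frac{384\,\mu(J)}{\alpha^2}\Big)^2\le\frac{C\Lambda\theta}{\alpha^3}.
$$

Both displays bound the average of $(H-1)^+$. Their minimum, integrated against $2\alpha\,d\alpha$, is at most $C\sqrt{\Lambda\theta}$.

*Light pairs.* For $j,j'\in J$, the sets $B_j$ and $B_{j'}$ are nested and differ by a subset of $J$. If $(i,I)$ is light for $J$, then (4) gives

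$$
|\rho_{iI}(B_j)-\rho_{iI}(B_{j'})|\le\alpha/4+\mu(J)<\alpha/2.
$$

So if $|\rho_{iI}(B_j)|>\alpha$ for one $j\in J$, then $|\rho_{iI}(B_{j'})|>\alpha/2$ for all $j'\in J$. Also, the products $j\in J$ with $Z_{ij}\in I$ have measure at most $|I|\alpha/4\le|I|\mu(J)/(4\theta)$. The contribution of light pairs to $N_\alpha$, averaged over $j$, is therefore at most

$$
\frac1{4\theta}\sum_{i\in\mathcal I}\ \sum_{I\text{ admissible of depth }r}|I|\ \mu\{j':|\rho_{iI}(B_{j'})|>\alpha/2\}.
$$

Integrate against $2\alpha\,d\alpha$ and average over $r$. Applying (7) to each $B_{j'}$ bounds the result by $8/(\theta L)$.

Finally, $(N_\alpha-1)^+$ is at most $(H-1)^+$ plus the contribution of light pairs. The total is $C\sqrt{\Lambda\theta}+8/(\theta L)+o(1)$, as claimed. ∎

### C. Construction of the Tests

A *weight* $w$ is a deterministic family of functions $w_i:[0,1)\to[-1,1]$, each constant on cells of depth $1$. Define

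$$
\Psi_i(j_0,\dots,j_{k-1})=\frac1L\sum_{I\text{ admissible}}w_i(t(I))\;e_{iI}(j_0)\;\frac{e_{i,[t(I),1)}(j_1)}{m_{i,t(I)}}\;\prod_{s=2}^{k-1}\frac{e_{iI^+}(j_s)-e_{iI^-}(j_s)}{|I|},
$$

$$
\Phi_i(\tau)=n^{-k}\sum_{j_0,\dots,j_{k-1}\text{ distinct}}\Psi_i(j_0,\dots,j_{k-1})\,\mathbf 1\{\tau\text{ buys }j_0\text{ from }\{j_0,\dots,j_{k-1}\}\}.
$$

The test is $\Phi^w=\sum_i\Phi_i$. We have $|\Psi_i|\le C_*:=2\Lambda h^{-k}$. Let

$$
\mathcal I^w(\tau)=\{i:|\Phi_i(\tau)|>n^{-1/4}\}.
$$

**Lemma 3.** *For each $\zeta>0$ there is $c>0$, depending only on $\zeta,k,C_*$, such that the following holds. If $K\le c\,n^{k-1}/\log n$, then for each weight $w$, with probability $1-o(1)$, all lists $\tau$ satisfy*

$$
|\mathcal I^w(\tau)|\le n^{1/5},\qquad\Big|\sum_{i\notin\mathcal I^w(\tau)}\Phi_i(\tau)\Big|\le\zeta/2. \tag{10}
$$

*Proof.* Fix $\tau$. The variables $\Phi_i(\tau)$ are independent. Each has the form $\sum_{|S|=k}X_S$, where $X_S$ depends only on $(Z_{ij})_{j\in S}$, is $O(n^{-k})$, and has mean zero in each argument given the others.

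Martingale differences satisfy $\|\sum D_j\|_p^2\le(p-1)\sum\|D_j\|_p^2$ for $p\ge2$ (Rio 2009). Group the sets $S$ by their largest element $j$ and apply this inequality. Given $Z_{ij}$, each group is a sum of the same form with $k-1$ in place of $k$. Induction gives $\|\Phi_i(\tau)\|_p\le C(p/n)^{k/2}$. By Markov's inequality, for some $c_1>0$ and all $y>0$,

$$
\mathbb P\{|\Phi_i(\tau)|>y\}\le C\exp(-c_1ny^{2/k}). \tag{11}
$$

Since $k\ge3$, the probability that $|\mathcal I^w(\tau)|>n^{1/5}$ is at most

$$
\big(CKe^{-c_1n^{5/6}}\big)^{n^{1/5}}\le\exp(-c_1n^{31/30}/2).
$$

Next let $X_i=\Phi_i(\tau)\mathbf 1\{|\Phi_i(\tau)|\le n^{-1/4}\}$ and $s=8n\log n/\zeta$. By (11), $|\mathbb EX_i|\le Ce^{-c_1n^{5/6}}$. Because $|X_i|^{1-2/k}\le n^{-1/12}$, we have $s|X_i|\le\frac{c_1}2n|X_i|^{2/k}$ for large $n$. Hence (11) gives $\mathbb E[X_i^2e^{s|X_i|}]\le Cn^{-k}$, and so $\mathbb Ee^{\pm sX_i}\le\exp(Cs^2n^{-k})$. For small enough $c$,

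$$
\mathbb P\Big\{\Big|\sum_iX_i\Big|>\zeta/2\Big\}\le2\exp\big(-s\zeta/2+CKs^2n^{-k}\big)\le2n^{-2n}.
$$

A union bound over the lists completes the proof. ∎

Call $Z$ *$w$-good* if it is regular, satisfies (10) for all lists, and satisfies

$$
n^{-k}\sum_{j_0,\dots,j_{k-1}\text{ distinct}}\Big(\sum_i\Psi_i\Big)^2\le C_*^2K/\zeta. \tag{12}
$$

At each tuple the $\Psi_i$ are independent with mean zero, so (12) fails with probability at most $\zeta$. In the range of Lemma 3, $Z$ is thus $w$-good with probability at least $1-\zeta-o(1)$.

Given a small set $\mathcal I$, let $i^*$ be the first index in $\mathcal I$ maximizing $|R_i|$, and put $G=\Gamma_{i^*}R_{i^*}^{k-2}$. These depend on $(\tau,r,j)$ and $\mathcal I$, but not on $w$.

**Lemma 4.** *For each $\zeta\in(0,1/10)$ one can choose $\beta$, $b\ge100/\zeta$, $L$, and $\eta_0\in(0,\zeta^2]$ so that, for large $n$, every $w$-good array has the following properties.*

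*(a) For every list $\tau$ and every small $\mathcal I\supseteq\mathcal I^w(\tau)$, we have $|R_i|^{k-2}\le1+\zeta$, $|G|\le1+\zeta$, and*

$$
\big|\Phi^w(\tau)-\mathsf E[w_{i^*}(Z_{i^*j})\,G]\big|\le\zeta.
$$

*In particular, $|\Phi^w|\le2$.*

*(b) If $d(\tau,\sigma_{it})\le\eta_0$, then $|\Phi^w(\tau)-\int_0^tw_i|\le4\zeta$.*

*(c) For all markets, $(\mathbb E_x\Phi^w-\mathbb E_{x'}\Phi^w)^2\le C_*^2K\Delta(x,x')/\zeta$.*

*Proof.* Part (c) follows from (12) and Cauchy–Schwarz. Take $\beta=\zeta$, and take $b$ so large that $\Lambda/b$ and $k\,\omega(2/b)$ are at most $\zeta/100$. The bounds on $R_i$ and $G$ then follow from (4) and (5). We choose $L$ next and $\eta_0$ last. Below, $C_k$ depends only on $k$.

(a) The indicator in $\Phi_i$ equals $\prod_{s\ge1}\mathbf 1\{j_s\in B_{j_0}\}$. Allowing repeated indices therefore gives

$$
\Phi_i(\tau)=\frac1{Ln}\sum_{I\text{ admissible}}\sum_jw_i(t(I))\,e_{iI}(j)\,\gamma_{i,t(I)}(B_j)\,\rho_{iI}(B_j)^{k-2}+O(1/n).
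$$

Replacing $e_{iI}(j)$ by $1_{iI}(j)$ turns the sum into

$$
Y_i(\tau)=\mathsf E\big[w_i(Z_{ij})\,\Gamma_iR_i^{k-2}\big].
$$

Since $p_{iI}\le\Lambda|I|$ and $|\rho_{iI}|^{k-2}\le2^{k-3}|\rho_{iI}|$, Cauchy–Schwarz with (7) and (8) yields

$$
\sum_{i\in\mathcal I}|\Phi_i(\tau)-Y_i(\tau)|\le C_k\Lambda^2L^{-1/2}+o(1). \tag{13}
$$

The terms $\Phi_i(\tau)$ with $i\in\mathcal I\setminus\mathcal I^w(\tau)$ total at most $3n^{1/5-1/4}=o(1)$ in absolute value. So (10) gives

$$
\Big|\Phi^w(\tau)-\sum_{i\in\mathcal I}Y_i(\tau)\Big|\le\zeta/2+C_k\Lambda^2L^{-1/2}+o(1). \tag{14}
$$

By Cauchy–Schwarz, (8) and Lemma 2,

$$
\mathsf E\sum_{i\in\mathcal I\setminus\{i^*\}}|\Gamma_i||R_i|^{k-2}\le C_k\Lambda^{5/4}L^{-1/6}+o(1).
$$

This proves (a) for large $L$.

(b) Write $\sigma=\sigma_{it}$ and use (14) with $\mathcal I=\mathcal I^w(\tau)\cup\{i\}$.

First consider the indices $i'\ne i$. The average of $\mu(B_j^\tau\triangle B_j^\sigma)$ over $j$ is at most $d(\tau,\sigma)$. Each $B_j^\sigma$ is within measure $h+o(1)$ of some $A_{is}$ with $s$ a grid point; take $s=1$ when $B_j^\sigma$ is empty. By (3), every $\gamma_{i't'}(A_{is})$ is $O(n^{-1/3})$. Applying (8) to the difference of the indicators of $B_j^\tau$ and $A_{is}$ gives

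$$
\mathsf E\sum_{i'\in\mathcal I\setminus\{i\}}\Gamma_{i'}^2\le16\Lambda^2(\eta_0+h)+o(1).
$$

For large $L$, Lemma 2 gives $\mathsf E\sum_{i'\in\mathcal I}R_{i'}^2\le5$. Hence

$$
\sum_{i'\in\mathcal I\setminus\{i\}}|Y_{i'}(\tau)|\le C_k\Lambda\sqrt{\eta_0+h}+o(1).
$$

Now consider $i$. Two lists that choose differently from a $k$-set also choose differently from some pair in it. Thus $|\Phi_i(\tau)-\Phi_i(\sigma)|\le k^2C_*\eta_0$, and (13) gives

$$
|Y_i(\tau)-Y_i(\sigma)|\le k^2C_*\eta_0+2C_k\Lambda^2L^{-1/2}+o(1).
$$

It remains to evaluate $Y_i(\sigma)$. Suppose $\sigma$ lists $j$ and $Z_{ij}$ lies in an admissible cell $I$. Then $B_j^\sigma$ contains every product $a$ with $Z_{ia}\in I^+$ and none with $Z_{ia}\in I^-$. It is also within measure $1/b+o(1)$ of $A_{i,t(I)}$. By (4) and (5), $|\Gamma_iR_i^{k-2}-1|\le\zeta/10$. Accounting for inadmissible cells,

$$
\Big|Y_i(\sigma)-\int_0^tw_i\Big|\le\zeta/10+2\beta+6/b+h+o(1)\le5\zeta/2.
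$$

Choose $L$ large and then $\eta_0$ small, so that the errors other than $\zeta/2$ and $5\zeta/2$ total at most $\zeta$. ∎

### D. Proof of Proposition 1

Choose $\beta'>0$ small and put $\Lambda'=\Lambda(\beta')$. Then choose $\zeta$ so small that $\nu:=3\Lambda'\sqrt\zeta$ satisfies

$$
\nu\le\beta',\qquad3\nu<\Lambda'^{-2},\qquad19\sqrt\zeta\le\beta'.
$$

Apply Lemma 4 with this $\zeta$.

We use two weights, each the same for all $i$. Let $w^1$ indicate the cells of depth $1$ that meet $[0,\bar\ell]$. Let $w^2$ indicate those among them that lie in $[\beta',1-\beta']$. With probability at least $1-2\zeta-o(1)$, the array is good for both. We work on this event.

*Step 1: Both tests are nearly tight under $x'$.* Suppose $\tau$ is within $\eta_0$ of some $\sigma\in\Pi$ with $\ell(\sigma)\le\bar\ell$. The probability of no purchase from a random pair is $(1-\ell)^2$, so $|\ell(\tau)-\ell(\sigma)|\le\sqrt{\eta_0}\le\zeta$. Lemma 4(b) then gives

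$$
\ell(\tau)-\Phi^{w^1}(\tau)\le6\zeta,\qquad\ell(\tau)-\Phi^{w^2}(\tau)\le2\beta'+7\zeta.
$$

All other lists have $x$-mass at most $c/\eta_0$. Singleton offer sets give $|\mathbb E_x\ell-\mathbb E_{x'}\ell|\le\sqrt{\Delta(x,x')}$. For small $c$, Lemma 4(c) therefore yields

$$
\mathbb E_{x'}[\ell-\Phi^{w^1}]\le7\zeta,\qquad\mathbb E_{x'}[\ell-\Phi^{w^2}]\le2\beta'+8\zeta. \tag{15}
$$

*Step 2: Most listed products are explained by a ranking.* Draw $\tau\sim x'$, and draw $r,j$ uniformly. Let $\chi$ indicate that $\tau$ lists $j$. Apply Lemma 4(a) to both weights, with the common set $\mathcal I=\mathcal I^{w^1}(\tau)\cup\mathcal I^{w^2}(\tau)\cup\{1\}$. Write $G^s=w^s(Z_{i^*j})G$ for $s=1,2$.

The variables $\chi-G^s+\zeta$ are nonnegative, because $G=0$ when $\chi=0$. By (15), their means are at most $9\zeta$ and $2\beta'+10\zeta$. Markov's inequality gives

$$
\mathbb P\{\chi=1,\ G^1<1-\sqrt\zeta\}+\mathbb P\{\chi=1,\ G^2=0\}\le9\sqrt\zeta+2\beta'+10\zeta\le3\beta'.
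$$

Outside these events, $\chi=1$ implies $w^2(Z_{i^*j})=1$ and $|\Gamma_{i^*}|\ge1-2\sqrt\zeta$. If $k$ is even, it also implies $\Gamma_{i^*}>0$.

Say that a listed product $j$ is *explained by $i$* if there is a grid point $t\in[\beta',1-\beta']$ with $t\le\bar\ell+1/b$ and $Z_{ij}\in[t,t+1/b)$ such that either

- $\mu(B_j\triangle A_{it})\le\nu$ (*forward*), or
- $k$ is odd and $\mu(B_j\triangle A_{it}^c)\le\nu$ (*backward*).

Let $u(\tau)$ be the measure of the listed products that are not explained. By (5), applied with $\Lambda'$, we have $\mathbb E_{x'}u\le3\beta'$.

*Step 3: All explanations in one list agree.* Suppose two explanations differ in index or direction, and let $A,A'$ be their approximating sets. If the indices differ, (3) shows that both $A\setminus A'$ and $A'\setminus A$ have measure at least $\Lambda'^{-2}-o(1)$. If only the directions differ, these two differences are $\{a:Z_{ia}\ge\max(t,t')\}$ and $\{a:Z_{ia}<\min(t,t')\}$, and the same bound holds. But the sets $B_j$ are nested, so one difference has measure at most $2\nu$. This is a contradiction.

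*Step 4: Distance to $\Pi$.* There are three cases.

If nothing is explained, then $\ell(\tau)=u$, and $\tau$ is within $2u$ of the empty list.

If the explanations are backward, then $k$ is odd and $\bar\ell<1$. Every explained product has $\mu(B_j)\le\bar\ell+2\nu\le(1+\bar\ell)/2$, for small $\beta'$. Its position is thus at least $(1-\bar\ell)n/2$. The products before the first explained one are all unexplained, so $u\ge(1-\bar\ell)/3$. Hence $d(\tau,\Pi)\le1\le3u/(1-\bar\ell)$.

If the explanations are forward with index $i$, let $j_1$ be the explained product that comes last in $\pi_i$. Let $\sigma$ be the prefix of $\pi_i$ ending at $j_1$. Every explained $j$ has $\mu(B_j^\tau\triangle B_j^\sigma)\le2\nu$. So the probability that $\tau$ buys from a random pair and $\sigma$ chooses differently is at most

$$
D:=2(u+2\nu)+1/n.
$$

Comparing the two positions of $j_1$ gives $\ell(\sigma)\le\ell(\tau)+2\nu$. Hence the probability that $\sigma$ buys and $\tau$ does not is at most $D+4\nu$. Therefore $d(\tau,\sigma)\le4u+12\nu+2/n$.

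Averaging gives $\mathbb E_{x'}d(\tau,\Pi)\le C\beta'+2/n$, where $C$ depends only on $k$ and $\bar\ell$. Taking $\beta'$ small proves the proposition. ∎

### E. Proofs of Proposition 2 and Theorem 1

Apply Lemma 4 with $\zeta=\min(\varepsilon,1)/(100k)$. The weight we need will depend on $x$ and $x'$, so we first obtain tests for all weights simultaneously.

*Step 1: Every weight is good for a nearby array.* Let $\mathcal J\subseteq[K]$ have $m\ge1$ elements. Let $w_i$ take values $\pm1$ for $i\in\mathcal J$, and vanish otherwise. Condition on the rows outside $\mathcal J$, and suppose they satisfy the regularity conditions involving only them.

Conditions (10) and (12) involve only rows in $\mathcal J$. The remaining regularity conditions hold with conditional probability $1-o(1)$. So $Z$ is $w$-good with conditional probability at least $1/2$.

For a product measure on $N$ coordinates and a set of measure at least $1/2$, the probability of lying at Hamming distance at least $s$ from that set is at most $2e^{-s^2/(2N)}$ (McDiarmid 1998). Take $N=mn$ and $s=mn^{3/5}$, which gives $2\exp(-mn^{1/5}/2)$.

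There are at most $(K2^b)^m$ choices of $(\mathcal J,w)$ for each $m$. Summing over them, the following holds with probability $1-o(1)$: the array $Z$ is regular, and for every $(\mathcal J,w)$ there is a $w$-good array $Z'$ that differs from $Z$ in at most $|\mathcal J|n^{3/5}$ entries, all in rows of $\mathcal J$.

Call a row *exceptional* if more than $\eta_0n/4$ of its entries change. For large $n$ there are at most $|\mathcal J|n^{-1/3}$ such rows. In any other row, each $\sigma_{it}$ moves by at most $\eta_0/2$. The test $\Phi$ built from $Z'$ therefore satisfies $|\Phi|\le2$, Lemma 4(c), and

$$
\Big|\Phi(\tau)-\int_0^tw_i\Big|\le4\zeta\quad\text{if }i\text{ is not exceptional and }d(\tau,\sigma_{it})\le\eta_0/2. \tag{16}
$$

*Step 2: Comparing shares.* Assign to each list $\tau$ a nearest prefix $\sigma_{i(\tau),t(\tau)}$. Put

$$
y_i=x\{i(\tau)=i\}+x'\{i(\tau)=i\},
$$

$$
D_i(s)=x\{i(\tau)=i,\ t(\tau)>s\}-x'\{i(\tau)=i,\ t(\tau)>s\}.
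$$

Then $\sum_iy_i=2$, and $D_i$ has total variation at most $y_i$.

Sort the indices by decreasing $y_i$. For $l=1,\dots,4k$, form the group of indices whose ranks lie in $[n^{(l-1)/4},n^{l/4})$. Each member has $y_i\le2n^{-(l-1)/4}$.

Fix a nonempty group $\mathcal J$. For $i\in\mathcal J$, let $w_i$ equal the sign of $\int_ID_i$ on each cell $I$ of depth $1$, with ties resolved arbitrarily. Let $w_i=0$ for other $i$. For $i\in\mathcal J$ we then have $\int|D_i|\le\int w_iD_i+y_i/b$. Moreover,

$$
\sum_i\int w_iD_i=\mathbb E_x\int_0^{t(\tau)}w_{i(\tau)}-\mathbb E_{x'}\int_0^{t(\tau)}w_{i(\tau)}.
$$

Use the test from Step 1. The exceptional rows have total $y_i$ at most $n^{l/4-1/3}\cdot2n^{-(l-1)/4}=2n^{-1/12}$. Lists farther than $\eta_0/2$ from $\Pi$ have combined mass at most $4\eta/\eta_0$. By (16) and Lemma 4(c),

$$
\sum_{i\in\mathcal J}\int|D_i|\le C_*\sqrt{c/\zeta}+8\zeta+12\eta/\eta_0+2/b+o(1)\le10\zeta
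$$

for small $c$ and $\eta$. Summing over groups gives $\sum_i\int|D_i|\le40k\zeta$.

*Step 3: Transport.* View the pairs $(i,t)$ as points of a tree with $K$ unit edges joined at $t=0$. The transport cost on a tree is the integral of the absolute mass imbalance across its points, which here is $\sum_i\int|D_i|$.

If one list is a prefix of another, their distance is at most twice the difference of their values of $\ell$. Hence $d(\sigma_{it},\sigma_{i't'})$ is at most twice the tree distance plus $4h+o(1)$, passing through the empty list if $i\ne i'$. Therefore, for small $\eta$,

$$
W(x,x')\le2\eta+80k\zeta+4h+o(1)\le\varepsilon.
$$

This proves Proposition 2. ∎

For Theorem 1, take $\eta$ from Proposition 2 and apply Proposition 1 with accuracy $\min(\eta,\varepsilon/2)$. Let $c$ be at most $\eta$ and at most the constants of both propositions. Then $d(\tau,\Pi)$ has mean at most $\eta$ under both markets, and Proposition 2 applies. ∎

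### F. Proof of Theorem 2

For a market $x'$, put $g(S)=\max_{j\in S}|P_{x'}(j\mid S)-P_x(j\mid S)|$. Let $Q(x')$ be the average of $g^2$ over the catalog. It is convex in $x'$. An *$m$-point market* is an equal mixture of $m$ lists, with repetition allowed. There are at most $n^{mn}$ of them.

*Step 1: The likelihood controls $Q$.* Write $p_t=P_x(j_t\mid S_t)$ and

$$
\psi(x')=\frac1T\sum_t\log\frac{P_{x'}(j_t\mid S_t)+p_t}{2p_t}.
$$

By concavity, $\psi(\hat x)\ge(\mathcal L(\hat x)-\mathcal L(x))/(2T)\ge-c/(2K)$.

For probability vectors $p,p'$ and $\bar p=(p+p')/2$,

$$
\sum_j\sqrt{p_j\bar p_j}=1-\tfrac12\sum_j\big(\sqrt{p_j}-\sqrt{\bar p_j}\big)^2\le1-\tfrac1{32}\sum_j(p_j-p'_j)^2.
$$

Given the true market and the catalog, it follows that $\mathbb Ee^{T\psi(x')/2}\le e^{-TQ(x')/32}$ for each fixed $x'$. By Markov's inequality and a union bound, with probability at least $1-n^{-n}$ all $m$-point markets satisfy

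$$
\psi(x')\le-Q(x')/16+4mn\log n/T. \tag{17}
$$

Also $\mathbb E[1/p_t]\le1+1/\kappa$. So with probability at least $1-\varepsilon/4$, the average of $1/p_t$ is at most $C_1:=4(1+1/\kappa)/\varepsilon$.

Now let $x'$ consist of $m$ independent draws from $\hat x$. A choice probability $y'$ of $x'$ has mean equal to the corresponding probability $y$ of $\hat x$, and variance at most $y/m$. For $p>0$,

$$
\log\frac{y'+p}{y+p}\ \ge\ \frac{y'-y}{y'+p}\ \ge\ \frac{y'-y}{y+p}-\frac{(y'-y)^2}{p(y+p)}.
$$

Thus $\mathbb E\psi(x')\ge\psi(\hat x)-C_1/m$. Averaging (17) and using the convexity of $Q$ gives

$$
Q(\hat x)\le\frac{8c}K+\frac{16C_1}m+\frac{64\,mn\log n}T. \tag{18}
$$

*Step 2: $Q$ controls $\Delta$.* In this step, restrict all events to offer sets of size $1$ or $k$. Fix $u\in[n^{-k},1]$ of the form $2^{-s}$ with $s$ an integer.

By sampling and Hoeffding's inequality, every market is within $u/8$, in all choice probabilities on these sets, of an $m_u$-point market, where $m_u=\lceil C\log n/u^2\rceil$. Approximate both $x$ and $\hat x$ in this way. Let $g$ be the function above for $x'=\hat x$, and let $g'$ be its analogue for the two approximants. The event $E=\{g'>3u/4\}$ satisfies

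$$
\{g>u\}\subseteq E\subseteq\{g>u/2\}.
$$

There are at most $n^{2nm_u}$ possible events $E$.

Let $\mathcal D_M$ be the empirical distribution of the catalog. Chernoff's bound gives $\mathbb P\{\mathcal D_M(E)<\mathcal D(E)/2\}\le e^{-M\mathcal D(E)/8}$. So with probability $1-o(1)$, for all $u$ and all these events,

$$
\mathcal D(E)\le2\mathcal D_M(E)+24\,m_un\log n/M.
$$

Multiply by $u^2$ and sum over the $O(\log n)$ values of $u$. We have $g^2\le4n^{-2k}+4\sum_uu^2\mathbf 1\{g>u\}$ and $\sum_uu^2\mathbf 1\{g>u/2\}\le6g^2$. Hence

$$
\kappa\,\Delta(x,\hat x)\le C\big(Q(\hat x)+n\log^3n/M+n^{-2k}\big). \tag{19}
$$

Take $m$ to be a large constant multiple of $K$. Then take the theorem's constants $c$ small and $C$ large. Inequalities (18) and (19) make $K\Delta(x,\hat x)$ smaller than the constant of Theorem 1 for accuracy $\varepsilon/2$. The total failure probability is at most $3\varepsilon/4+o(1)$. ∎

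### G. Proof of Theorem 3

The levels $u_i$ are bounded and $f$ is positive. So there is $p_0>0$ such that, for every $i$ and every offer set of at most $k$ products, each outcome is the choice of $\sigma_i$ with probability at least $p_0$.

*A fixed guess rarely succeeds.* For a fixed list $\tau$ we have $\mathbb E\,d(\sigma_i,\tau)\ge p_0$. Changing one utility changes this distance by at most $2/n$. The bounded differences inequality gives

$$
\mathbb P\{d(\sigma_i,\tau)\le p_0/2\}\le e^{-p_0^2n/8}.
$$

Put $\varepsilon_0=p_0/8$ and fix a market $x'$. If some realization of $x^\circ$ is within $\varepsilon_0$ of $x'$, fix one and call it $x^1$. Whenever $W(x^\circ,x')\le\varepsilon_0$, we have $W(x^\circ,x^1)\le p_0/4$. At least half of the $\sigma_i$ are then within $p_0/2$ of one of the $K$ lists of $x^1$. By independence, for some $c_1>0$ and large $n$,

$$
\mathbb P\{W(x^\circ,x')\le\varepsilon_0\}\le2^K\big(Ke^{-p_0^2n/8}\big)^{K/2}\le e^{-c_1nK}.
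$$

Let $\mathsf I$ be the mutual information between the utilities and $\hat x$. Apply the data processing inequality to the event of success, under the joint law and under the product of its marginals. This gives Fano's bound

$$
\mathbb P\{W(x^\circ,\hat x)\le\varepsilon_0\}\le\frac{\mathsf I+\log2}{c_1nK}. \tag{20}
$$

*Offer sets.* Every choice probability of $x^\circ$ is a multiple of $1/K$. The probability vector of one offer set therefore takes at most $(K+1)^k$ values. Generate the customers' choices from these vectors, and the procedure's own randomization, using a seed independent of the utilities. Given the seed, $\hat x$ is determined by the successive vectors of the at most $M$ sets used. So

$$
\mathsf I\le kM\log(K+1).
$$

This bound holds whether or not the vectors are revealed to the procedure.

*Transactions.* Let $\bar P=\mathbb EP_{x^\circ}$. Compare the law of the sales record with the law under which the same procedure receives choices drawn from $\bar P$. The chain rule and the chi-squared bound on relative entropy give

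$$
\mathsf I\le T\,\frac{k+1}{p_0}\ \mathbb E\max_{|S|\le k,\ j}\big(P_{x^\circ}(j\mid S)-\bar P(j\mid S)\big)^2\le\frac{CT\log n}{K}.
$$

The last step uses Hoeffding's inequality for at most $(k+1)n^k$ averages of $K$ independent indicators.

Under either hypothesis of the theorem, with $c$ small, the right side of (20) is at most $1/10$. ∎
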